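# The structure of K-optimal designs for Ornstein–Uhlenbeck and related processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A K-optimal design minimizes the condition number of the Fisher information matrix. Further observations can increase this number, so under correlated errors optimal designs of growing size need not fill the design interval. A priori their limits are arbitrary closed sets. We study these sets for analytic trends satisfying a nondegeneracy condition. The errors are stationary Gaussian, with a covariance that is analytic apart from a corner at the origin and a spectral density comparable to that of an Ornstein–Uhlenbeck process.

We prove that a K-optimal set whose information matrix has simple extreme eigenvalues is a finite union of points and intervals. If all optimal sets have this eigenvalue property, then either finitely many observations attain the least condition number, or the $n$-point optimum approaches it at the exact rate $n^{-2}$. We identify the constant and the limiting densities of the points. For polynomial regression of degree $p$ with Ornstein–Uhlenbeck errors on a closed subinterval of $[0,\infty)$, no further assumption is needed. There every K-optimal set has at most $p+1$ intervals and $O(p)$ components, uniformly in the correlation parameter and the design space, and $p-1$ intervals do occur.

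## 1 Introduction

For independent observations, the search for an optimal regression design is a finite-dimensional problem whatever the sample size. Carathéodory's theorem bounds the number of support points, and for a polynomial of degree $p$ one needs only $p+1$ of them (de la Garza, 1954; see Dette and Melas, 2011, for extensions). This also applies to the K-criterion, the condition number of the Fisher information matrix (FIM). Ye and Zhou (2013), who introduced it, showed that polynomial regression on $[-1,1]$ has a K-optimal design with $p+1$ support points. Maréchal et al. (2015) developed an approach based on semidefinite programming.

When the data come from one path of a random process, information is no longer additive and these arguments fail. Exact optimal designs are known for some simple models (Dette et al., 2008), and convex relaxations are available (Pázman et al., 2021). For large samples, Sacks and Ylvisaker (1966, 1968) and Dette et al. (2017) choose the design so as to approximate observation of the whole path. This is the right target for criteria that are monotone in the FIM.

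The condition number is not monotone, so the set to be approximated is itself unknown. Baran (2017) began the study of this problem with a linear trend and Ornstein–Uhlenbeck (OU) errors, treating equidistant designs and designs with few points. He found that the optimal three-point design with fixed endpoints can collapse to two points, and proposed other base functions and correlation structures for further study. His example raises three questions. Where should a process be observed when the number of observations is free? When do finitely many observations suffice? How should the points be placed when they do not?

We address these questions by minimizing the condition number over all closed sets. Section 2 treats nondegenerate analytic trends and a class of stationary errors which need not be Markov. When the extreme eigenvalues at the optimum are simple, we show that the optimal set has finitely many components, and we derive the asymptotics of optimal $n$-point designs. Section 3 verifies the eigenvalue condition for polynomial trends with OU errors on the nonnegative half-line. It then bounds the number of components linearly in the degree, which gives a correlated counterpart of the theorem of Ye and Zhou. Section 4 treats grid designs for the OU sheet with linear trend. All proofs are in the Appendix.

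The projection formulation, the cubic cost of a small gap and the use of quantile designs come from Sacks and Ylvisaker (1966). Our first-order condition involves a product of two derivatives. Conditions of this kind are known in shape optimization (Buttazzo and Velichkov, 2017; Buttazzo et al., 2022). The use of log-concavity in Section A.5 was suggested by its role in quantization (Fleischer, 1964).

## 2 Stationary processes with analytic trend

Let
$$Y(s)=\alpha^\top f(s)+U(s),\qquad s\in\mathcal X=[a,b],\tag{2.1}$$
where $f=(f_1,\dots,f_m)^\top$, $m\ge2$, and $U$ is a centered stationary Gaussian process with known covariance $\rho(|s-t|)$. Write $\mathcal F$ for the span of the $f_i$. We make three assumptions.

* **(C1)** The restriction of $\rho$ to $[0,b-a]$ extends analytically to a neighbourhood of this interval, and $\rho'(0)<0$. The process $U$ has a spectral density lying between two positive multiples of $(1+\omega^2)^{-1}$.
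* **(C2)** The $f_i$ are analytic on $\mathcal X$, linearly independent, and have no common zero.
* **(C3)** If a nonzero $\varphi\in\mathcal F$ coincides on an open interval $J\subset\mathcal X$ with $\int\rho(|\cdot-y|)\,\nu(dy)$, where $\nu$ is a finite signed measure on $\mathcal X$, then $|\nu|(J)>0$.

Condition (C3) says that kriging cannot reproduce a trend exactly on an unobserved interval. The scale of $U$ does not affect the condition number, so we normalize $\rho'(0)=-1/2$.

**Example 2.1.** Condition (C1) holds for every strictly positive rational spectral density that decays like $\omega^{-2}$. This includes the OU process, finite sums of independent OU processes, and the covariances proportional to $e^{-\beta|t|}\cos\gamma t$. In these cases $\rho$ solves an equation $\pi(D)\rho=0$, where $D$ denotes differentiation and all roots of the polynomial $\pi$ have negative real part. If $|\nu|(J)=0$, the integral in (C3) is annihilated by $\pi(D)\pi(-D)$ on $J$. Hence (C3) holds for all polynomial and trigonometric trends.

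Let $\mathcal H$ be the reproducing kernel Hilbert space of $U$ on $\mathcal X$, and put $k_s=\rho(|\cdot-s|)$. By (C1), $\mathcal H$ is the Sobolev space $H^1(\mathcal X)$ with an equivalent norm.

A *design* is a nonempty compact set $\xi\subset\mathcal X$. Its *intervals* are its components of positive length, and its *gaps* are the bounded components of $\mathbb R\setminus\xi$. Convergence of designs refers to the Hausdorff metric. Let $S_\xi$ be the orthogonal projection onto the closed span of $\{k_s:s\in\xi\}$. The FIM of the observations $\{Y(s):s\in\xi\}$ is
$$\mathcal I_\xi=\big(\langle S_\xi f_i,S_\xi f_j\rangle\big)_{i,j=1}^m .$$
For finite $\xi$ this is the usual information matrix of generalized least squares. We identify a symmetric matrix $\Delta$ with the bilinear form $\Delta(c^\top f,d^\top f)=c^\top\Delta d$ on $\mathcal F$.

Let $\mathcal K(\xi)=\lambda_{\max}/\lambda_{\min}$ be the condition number of $\mathcal I_\xi$, with value $\infty$ if the matrix is singular. Denote its infimum over all designs by $\mathcal K_\infty$, and its infimum over designs with at most $n$ points by $\mathcal K_n$, for $n\ge m$. Designs attaining these values are called *K-optimal designs* and *optimal $n$-point designs*, respectively.

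### 2.1 Structure of optimal designs

Call $\xi$ *simple* if $\mathcal I_\xi$ is nonsingular and both $\lambda_{\max}$ and $\lambda_{\min}$ are simple eigenvalues. With corresponding unit eigenvectors $u$ and $v$, put
$$P=\frac{u^\top f}{\sqrt{\lambda_{\max}}}-\frac{v^\top f}{\sqrt{\lambda_{\min}}},\qquad Q=\frac{u^\top f}{\sqrt{\lambda_{\max}}}+\frac{v^\top f}{\sqrt{\lambda_{\min}}}.$$
These functions are linearly independent. The logarithm of the condition number is smooth near $\mathcal I_\xi$, and its derivative there is
$$\Delta\longmapsto \frac{u^\top\Delta u}{\lambda_{\max}}-\frac{v^\top\Delta v}{\lambda_{\min}}=\Delta(P,Q).\tag{2.2}$$
Our results rest on this factorization. For any design $\xi$ and $\varphi\in\mathcal F$ define
$$w_\varphi=\varphi-S_\xi\varphi,\qquad g_\varphi(x)=\big\langle S_\xi\varphi,\rho''(|x-\cdot|)\big\rangle-\varphi''(x).$$
For simple $\xi$ let $q=g_Pg_Q$.

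**Theorem 2.2.** *Assume (C1)–(C3). K-optimal designs and optimal $n$-point designs exist, and $\mathcal K_n\downarrow\mathcal K_\infty$. Every limit point of optimal $n$-point designs, as $n\to\infty$, is K-optimal.*

*Every simple K-optimal design $\xi$ is a union of finitely many points and intervals. It satisfies*
$$w_P'(s-)\,w_Q'(s-)=w_P'(s+)\,w_Q'(s+)\ge0,\qquad s\in\xi\cap(a,b),\tag{2.3}$$
*and $q<0$ on a dense open subset of each of its intervals.*

Some condition on the eigenvalues is needed. If the basis of $\mathcal F$ is orthonormal for the information form of a Cantor set, then that set has condition number one and is K-optimal. For $m=2$, all K-optimal designs are simple unless $\mathcal K_\infty=1$.

### 2.2 Designs with a given number of points

For a simple K-optimal design put $\Gamma(\xi)=\int_\xi|q(x)|^{1/3}\,dx$.

**Theorem 2.3.** *Assume (C1)–(C3), and suppose that all K-optimal designs are simple. Then $\Gamma$ attains its minimum $\Gamma_*$ over these designs, and*
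$$\lim_{n\to\infty}n^2\Big(\frac{\mathcal K_n}{\mathcal K_\infty}-1\Big)=\frac{\Gamma_*^3}{12}.\tag{2.4}$$
*Exactly one of the following holds.*

1. *$\Gamma_*=0$. Some K-optimal design is finite, and $\mathcal K_n=\mathcal K_\infty$ for all large $n$.*
2. *$\Gamma_*>0$. Every K-optimal design contains an interval. If optimal $n$-point designs $\xi_n$ converge to $\xi$ along a subsequence, then $\Gamma(\xi)=\Gamma_*$. Along that subsequence, $n^{-1}\sum_{s\in\xi_n}\delta_s$ converges weakly to the distribution with density $|q|^{1/3}\mathbf 1_\xi/\Gamma_*$.*

Thus no rate of convergence lies between collapse to a finite design and the rate $n^{-2}$. Both theorems also hold for restricted designs, which are required to contain $a$ and $b$, because the perturbations in the proofs preserve this requirement.

## 3 Ornstein–Uhlenbeck processes with polynomial trend

We now take
$$Y(s)=\alpha_0+\alpha_1s+\dots+\alpha_ps^p+U(s),\qquad \rho(t)=\frac{e^{-\beta t}}{2\beta},\tag{3.1}$$
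with $p\ge1$ and $\beta>0$. The design space is $[a,b]$ or $[a,\infty)$, where $a\ge0$. Put $\mathcal L\varphi=\beta^2\varphi-\varphi''$. Since $\rho''=\beta^2\rho$, we have $g_\varphi=\mathcal L\varphi-\beta^2w_\varphi$. On the design, therefore, $q$ equals the polynomial $\mathcal LP\cdot\mathcal LQ$.

**Theorem 3.1.** *In model (3.1) with $a\ge0$, K-optimal designs exist and are all simple, and the conclusions of Theorems 2.2 and 2.3 hold. Every K-optimal design has at most $p+1$ intervals and at most $Cp$ components. The constant $C$ is absolute: it does not depend on $p$, $\beta$ or the design space.*

The minimization over all closed sets therefore reduces to $O(p)$ real variables. The next result shows that this order is optimal, that the bound $p+1$ cannot be lowered by more than two, and that both cases of Theorem 2.3 occur.

**Theorem 3.2.** *Fix $p\ge1$ and $\beta>0$ in model (3.1), and let $\mathcal X=[0,b]$. For all sufficiently small $b$, every K-optimal design has exactly $p-1$ intervals. For such $b$, case 1 of Theorem 2.3 holds if $p=1$, and case 2 holds if $p\ge2$.*

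*For $p\ge2$, let $\ell$ be the Legendre polynomial of degree $p-1$ on $[0,1]$. After division by $b$, the intervals converge as $b\to0$ to the $p-1$ pieces into which the zeros of $\ell'$ divide $[0,1]$.*

The zeros of $\ell'$ are the interior support points of the D-optimal design for degree $p-1$ with uncorrelated errors (Hoel, 1958). On a short interval, the K-optimal design has its holes near these points.

## 4 Ornstein–Uhlenbeck sheets with linear trend

The spatial model of Baran (2017) is
$$Y(s,t)=\alpha_0+\alpha_1s+\alpha_2t+U(s,t),\qquad (s,t)\in[a_1,b_1]\times[a_2,b_2],\tag{4.1}$$
where $U$ is a centered stationary Gaussian field with correlation $e^{-\beta|s-s'|-\gamma|t-t'|}$ and $\beta,\gamma>0$. A *grid design* is a product $\xi\times\zeta$ of two designs. The condition number does not split into two univariate criteria, but the preceding method applies to each factor.

**Theorem 4.1.** *In model (4.1) with $a_1,a_2\ge0$, the condition number attains its minimum over grid designs. Each factor of every minimizer has at most two intervals, and its number of components is bounded by an absolute constant.*

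## 5 Conclusions

Under (C1)–(C3), a simple K-optimal design observes the process at finitely many isolated points and on finitely many intervals. When all optimal designs are simple, the presence of intervals decides between collapse and the rate $n^{-2}$. For polynomial trends with OU errors on the nonnegative half-line, the number of components is at most linear in the degree.

We have not determined the best constant in this bound. In particular, we do not know whether $p+1$ components always suffice. Multiple extreme eigenvalues, differentiable error processes and spatial designs other than grids are not covered.

## A Appendix

Throughout, $c$ and $C$ denote positive constants that may change from line to line. We write $w_f$ and $g_f$ for the vectors with entries $w_{f_i}$ and $g_{f_i}$.

### A.1 Dependence of the information on the design

**Lemma A.1.** *Let $\varphi\in\mathcal F$.*

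*(i) If $\xi_n\to\xi$, then $S_{\xi_n}\to S_\xi$ strongly. Hence $\mathcal I_\xi$ and $g_\varphi\in C(\mathcal X)$ depend continuously on $\xi$.*

*(ii) If $\xi$ has at least two points, then $S_\xi\varphi=\int k_y\,\nu_\varphi(dy)$ for a unique finite signed measure $\nu_\varphi$ on $\xi$. On designs whose diameters are bounded away from zero, $\nu_\varphi$ is bounded in total variation and weakly continuous in $\xi$. In the sense of distributions on $(a,b)$,*
$$w_\varphi''=\nu_\varphi-g_\varphi,\tag{A.1}$$
*and for $x<y$ in $\xi$,*
$$|\nu_\varphi|\big((x,y)\big)\le\int_x^y|g_\varphi|.\tag{A.2}$$

Since $w_\varphi$ vanishes on $\xi$, equation (A.1) gives, on a gap $(s,t)$ of length $h$,
$$w_\varphi'(s+)=\int_s^t\frac{t-x}{h}\,g_\varphi(x)\,dx,\qquad -w_\varphi'(t-)=\int_s^t\frac{x-s}{h}\,g_\varphi(x)\,dx.\tag{A.3}$$

*Proof.* (i) The map $s\mapsto k_s$ is continuous, so $S_{\xi_n}\psi\to\psi$ for $\psi$ in the range of $S_\xi$. The kernel of $S_\xi$ consists of the functions $w\in\mathcal H$ that vanish on $\xi$. For such $w$, the functions $\operatorname{sgn}(w)(|w|-\varepsilon)_+$ converge to $w$ in $H^1$ as $\varepsilon\downarrow0$. Each of them vanishes on $\xi_n$ for large $n$. Thus $S_{\xi_n}w\to0$, which proves strong convergence.

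The functions $\rho''(|x-\cdot|)$ are bounded in $\mathcal H$, so $g_\varphi$ converges uniformly. It is continuous in $x$ for finite designs, and hence for all designs.

(ii) Suppose first that $\xi$ is finite. Then (A.1) follows from $k_y''=\rho''(|\cdot-y|)-\delta_y$. By (A.3), the mass of $\nu_\varphi$ at a point other than $\min\xi$ and $\max\xi$ is the integral of $g_\varphi$ against the piecewise linear hat function at that point. Summation gives (A.2). The identity
$$\int\psi\,d\nu_\varphi=\langle S_\xi\varphi,\psi\rangle,\qquad\psi\in\mathcal H,$$
applied to $\psi(x)=1$ and $\psi(x)=x$, bounds the two remaining masses.

Approximate a general $\xi$ by finite subsets containing $x$ and $y$, and take a weak limit of their measures. The representation and (A.1) pass to the limit by (i), and (A.2) passes to the limit by lower semicontinuity. The last identity gives uniqueness and weak continuity, because $\mathcal H$ is dense in $C(\mathcal X)$. ∎

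**Lemma A.2.** *Let $\zeta_n$ be obtained from $\xi_n$ by filling finitely many gaps $G$, with midpoints $x_G$ and maximal length tending to zero. If $\xi_n\to\xi$, then*
$$\mathcal I_{\zeta_n}-\mathcal I_{\xi_n}=\frac1{12}\sum_G|G|^3\big(g_f(x_G)g_f(x_G)^\top+o(1)\big),$$
*where $g_f$ belongs to $\xi$ and the error is uniform in $G$.*

*Proof.* Indicate the design by a superscript. Since $\xi_n\subset\zeta_n$,
$$(\mathcal I_{\zeta_n}-\mathcal I_{\xi_n})(\varphi,\psi)=\langle w_\varphi^{\xi_n},S_{\zeta_n}\psi\rangle=\int w_\varphi^{\xi_n}\,d\nu_\psi^{\zeta_n}=\sum_G\int_Gw_\varphi^{\xi_n}g_\psi^{\zeta_n}.$$
The last step uses (A.1) and the fact that $w_\psi^{\zeta_n}=0$ on $G$. On $G=(s,t)$, Lemma A.1 gives
$$g_\psi^{\zeta_n}(x)=g_\psi(x_G)+o(1),\qquad w_\varphi^{\xi_n}(x)=\tfrac12(x-s)(t-x)\big(g_\varphi(x_G)+o(1)\big).$$
Integration completes the proof. ∎

### A.2 Necessary conditions for optimality

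We allow a general criterion here, for use in Section A.7.

**Lemma A.3.** *Let $\xi$ have at least two points and be a local minimizer of $\Phi(\mathcal I_\xi)$. Suppose that $\Phi$ is smooth near $\mathcal I_\xi$ and has derivative $\Delta\mapsto\Delta(P,Q)$ there, for some $P,Q\in\mathcal F$. Then (2.3) holds, and $g_Pg_Q\le0$ in the interior of $\xi$.*

*Proof.* Put $\Theta(s\pm)=w_P'(s\pm)w_Q'(s\pm)$. By dominated convergence, the one-sided derivatives of $w_\varphi$ at $x\in(a,b)$ exist and equal $\bar w_\varphi'(x)\pm\frac12\nu_\varphi(\{x\})$, where
$$\bar w_\varphi'(x)=\varphi'(x)-\int\rho'(|x-y|)\operatorname{sgn}(x-y)\,\nu_\varphi(dy),\qquad\operatorname{sgn}0=0.$$

Let $\eta$ be smooth with compact support in $(a,b)$, and let $T=\mathrm{id}+\varepsilon\eta$. Then $\mathcal I_{T\xi}(\varphi,\varphi)$ is the maximum, over finite signed measures $\mu$ on $\xi$, of
$$J_\varepsilon(\mu)=2\int\varphi\circ T\,d\mu-\iint\rho(|Tx-Ty|)\,\mu(dx)\mu(dy).$$
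For small $|\varepsilon|$ the map $T$ is increasing. Taylor's formula therefore gives $J_\varepsilon(\mu)=J_0(\mu)+\varepsilon\dot J(\mu)+O\big(\varepsilon^2(1+\|\mu\|^2)\big)$, with
$$\dot J(\mu)=2\int\varphi'\eta\,d\mu-\iint\rho'(|x-y|)\operatorname{sgn}(x-y)\big(\eta(x)-\eta(y)\big)\,\mu(dx)\mu(dy).$$
Both integrands are continuous. By Lemma A.1, the maximizers $\mu_\varepsilon$ are bounded and converge weakly to $\nu_\varphi$, so $\dot J(\mu_\varepsilon)\to\dot J(\nu_\varphi)$. Up to $O(\varepsilon^2)$, the change in the maximum lies between $\varepsilon\dot J(\nu_\varphi)$ and $\varepsilon\dot J(\mu_\varepsilon)$. Its derivative is thus $\dot J(\nu_\varphi)=2\int\eta\,\bar w_\varphi'\,d\nu_\varphi$. Polarization gives, for any design with at least two points,
$$\frac d{d\varepsilon}\Big|_{\varepsilon=0}\mathcal I_{T\xi}(P,Q)=\int\eta\,\big(\bar w_P'\,d\nu_Q+\bar w_Q'\,d\nu_P\big).\tag{A.4}$$
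At a local minimizer, the measure in parentheses must vanish on $(a,b)$. Its mass at $s$ is $\Theta(s+)-\Theta(s-)$. This proves the equality in (2.3).

If $\xi$ accumulates at $s$ from the right, then $\Theta(s+)=0$. Otherwise add the point $x=s+\varepsilon$ to the design. The FIM increases by $w_f(x)w_f(x)^\top/\sigma^2$, where
$$\sigma=\|k_x-S_\xi k_x\|=\sup\{|w(x)|:\ w|_\xi=0,\ \|w\|\le1\}.$$
A tent function on $[s,s+2\varepsilon]$ shows that $\sigma^2\ge c\varepsilon$. Hence the increment is
$$\frac{\varepsilon^2}{\sigma^2}\big(w_f'(s+)w_f'(s+)^\top+o(1)\big),\qquad\text{with }\ \frac{\varepsilon^2}{\sigma^2}\to0.$$
Minimality gives $\Theta(s+)\ge0$.

Finally, remove an open interval of length $h$ centered at an interior point $x$ of $\xi$. By Lemma A.2, the criterion changes by $-h^3\big(g_P(x)g_Q(x)+o(1)\big)/12$. Thus $g_P(x)g_Q(x)\le0$. ∎

### A.3 Proof of Theorem 2.2

The designs form a compact metric space. Those with at most $n$ points form a closed subset, and finite designs are dense. By (C2), $\operatorname{tr}\mathcal I_\xi\ge\min|f|^2/\rho(0)>0$, so $1/\mathcal K$ is continuous. Also, some $m$-point design has a nonsingular FIM. This proves the first paragraph of the theorem.

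Let $\xi$ be simple and K-optimal. By (2.2), Lemma A.3 applies. From now on we use only its conclusions and the fact that $P,Q\ne0$.

If $g_P$ vanished on an open interval $J\subset\xi$, then (A.1) would give $|\nu_P|(J)=0$, contrary to (C3). The same holds for $g_Q$. Hence $q<0$ on a dense open subset of each interval of $\xi$.

Suppose that there are infinitely many gaps. After a reflection if necessary, there is a point $z$ such that every interval $(z,z+\delta)$ contains a gap. Call any such point a *cluster point*. It belongs to $\xi$.

*Step 1: expansion at a cluster point.* Take a cluster point as the origin, and let $\varphi\in\{P,Q\}$. Using the analytic extension of $\rho$, put $d(t)=\rho''(t)-\rho''(-t)$ and
$$g^0(x)=\int_{y\le0}\rho''(x-y)\,\nu_\varphi(dy)+\int_{y>0}\rho''(y-x)\,\nu_\varphi(dy)-\varphi''(x).$$
Both functions are analytic near $0$, and $d(0)=0$. For small positive $t\in\xi$,
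$$g_\varphi(x)=g^0(x)+\int_{(0,t)}d\big((x-y)_+\big)\,\nu_\varphi(dy),\qquad 0\le x\le t.$$
Let $M(t)=\max_{[0,t]}|g_\varphi|$. By (A.2), the last integral is bounded by $Ct^2M(t)$ and has Lipschitz constant at most $CtM(t)$. In particular, $M(t)\le2\max_{[0,t]}|g^0|$ for small $t$.

If $g^0\equiv0$, then $g_\varphi$ and $\nu_\varphi$ vanish on $(0,t)$. By (A.1), so does $w_\varphi$, which contradicts (C3). Hence $g^0(x)=c_\varphi x^j+O(x^{j+1})$ with $c_\varphi\ne0$ and an integer $j=j_\varphi\ge0$. For all small positive $t\in\xi$, we obtain on $[0,t]$
$$g_\varphi(x)=c_\varphi\big(x^j+e(x)\big),\qquad |e|\le Ct^{j+1},\qquad\operatorname{Lip}(e)\le Ct^j.\tag{A.5}$$

*Step 2: comparison of the two ends of a gap.* Let $(s,t)$ be a gap of length $h$, with $0<s<t$ and $t$ small. Put
$$A=-w_\varphi'(t-)/c_\varphi,\qquad B=w_\varphi'(s+)/c_\varphi.$$
Let $A_0$ and $B_0$ be the corresponding integrals in (A.3), with $x^j$ in place of $g_\varphi$. Both lie between $cht^j$ and $ht^j$, since $x\ge t/2$ on the right half of the gap. Their ratio $\theta=B_0/A_0$ satisfies
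$$\max\{c,(s/t)^j\}\le\theta\le1,\qquad\text{and hence}\qquad 1-\theta\le jh/t.$$
By (A.5), $A=A_0(1+O(t))$ and $B=B_0(1+O(t))$. Moreover,
$$B-\theta A=\int_s^t\frac{s+t-2x}{h}\,e(x)\,dx+(1-\theta)\int_s^t\frac{x-s}{h}\,e(x)\,dx=O(h^2t^j).$$
For the first integral we used the Lipschitz bound and the fact that the weight has mean zero. It follows that $B/A\ge(s/t)^j(1-Ch)$.

Multiply the estimates for $P$ and $Q$, and put $N=j_P+j_Q$. The numbers $\Theta(s+)$ and $\Theta(t-)$ are nonzero, so they are positive by (2.3). They satisfy
$$\frac{\Theta(s+)}{s^N}\ge(1-Ch)\,\frac{\Theta(t-)}{t^N},\qquad 0<\frac{\Theta(t-)}{t^N}\le Ch^2.\tag{A.6}$$

*Step 3: contradiction.* For such a gap, $\Theta(s-)=\Theta(s+)>0$. Thus $\xi$ does not accumulate at $s$ from the left, and $s$ is the right endpoint of another gap. The left endpoint of that gap is positive, because $0$ is a cluster point. Repeating the argument gives consecutive gaps $(s_{k+1},s_k)$, whose endpoints decrease to a cluster point $z'$.

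Apply (A.6) at $z'$, with its exponent $N'$. The gap lengths $h_k$ are summable. By (2.3) and the first inequality, $\Theta(s_k-)/(s_k-z')^{N'}$ is therefore bounded away from zero for large $k$. By the second inequality it is at most $Ch_k^2$, which tends to zero.

This contradiction shows that $\xi$ has finitely many gaps, and hence finitely many components. ∎

### A.4 Proof of Theorem 2.3

*Upper bound.* Let $\xi$ be K-optimal. If it is finite, then $\mathcal K_n=\mathcal K_\infty$ for large $n$. Otherwise let $\psi$ be a positive continuous probability density on the union of its intervals. Keep the finitely many isolated points and endpoints of $\xi$, and place the remaining $n-O(1)$ points at equally spaced quantiles of $\psi$. Lemma A.2 and (2.2) give
$$\limsup_{n\to\infty}12n^2\log(\mathcal K_n/\mathcal K_\infty)\le\int_\xi|q|\,\psi^{-2}.$$
Take $\psi$ proportional to $|q|^{1/3}+\delta$ and let $\delta\downarrow0$. For every K-optimal $\xi$ we obtain
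$$\limsup_{n\to\infty}12n^2\log(\mathcal K_n/\mathcal K_\infty)\le\Gamma(\xi)^3.\tag{A.7}$$

*Lower bound.* Let $\xi_n$ be optimal $n$-point designs. Every subsequence has a further subsequence along which $\xi_n\to\xi$ and $n^{-1}\sum_{s\in\xi_n}\delta_s\to\pi$ weakly. Here $\xi$ is K-optimal and $\pi(\mathcal X)\le1$.

Let $E$ be a finite union of compact intervals in $\operatorname{int}\xi\cap\{q<0\}$. The gaps $G$ of $\xi_n$ that meet $E$ have lengths tending to zero. For large $n$ they cover $E$ up to a finite set. Filling them gives designs $\zeta_n\to\xi$, and $\mathcal K(\zeta_n)\ge\mathcal K_\infty$. By Lemma A.2 and the mean value theorem,
$$12\log\frac{\mathcal K_n}{\mathcal K_\infty}\ge12\log\frac{\mathcal K(\xi_n)}{\mathcal K(\zeta_n)}=(1+o(1))\sum_G|G|^3|q(x_G)|.$$

Fix $x$ with $\pi(\{x\})=0$. Apply Hölder's inequality separately to the gaps with $x_G\le x$ and to those with $x_G>x$. Then let $n\to\infty$, and afterwards let $E$ exhaust $\operatorname{int}\xi\cap\{q<0\}$. With $\mu(dy)=|q(y)|^{1/3}\mathbf 1_\xi(y)\,dy$ and the convention $0/0=0$, this yields
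$$\liminf 12n^2\log\frac{\mathcal K_n}{\mathcal K_\infty}\ge\frac{\mu([a,x])^3}{\pi([a,x])^2}+\frac{\mu((x,b])^3}{\pi((x,b])^2}\ge\Gamma(\xi)^3.\tag{A.8}$$
The last step is Hölder's inequality again.

Comparison with (A.7) shows that $\xi$ minimizes $\Gamma$, and proves (2.4). If $\Gamma_*>0$, equality in (A.8) forces $\pi(\mathcal X)=1$ and $\pi([a,x])=\mu([a,x])/\Gamma_*$. Thus $\pi=\mu/\Gamma_*$. Finally, by Theorem 2.2, a K-optimal design has $\Gamma=0$ exactly when it is finite. ∎

### A.5 Proof of Theorem 3.1

Consider a finite design $s_1<\dots<s_n$. Write $h_i=s_{i+1}-s_i$, $\Delta_i\varphi=\varphi(s_{i+1})-\varphi(s_i)$ and $\tau_i=\tanh(\beta h_i/2)$, with $\tau_0=\tau_n=1$. The tridiagonal inverse of the OU correlation matrix (Baran, 2017, Section A.1) gives
$$\frac{\mathcal I_\xi(\varphi,\psi)}{2\beta}=\sum_{i=1}^n\frac{\tau_{i-1}+\tau_i}{2}\,\varphi(s_i)\psi(s_i)+\sum_{i=1}^{n-1}\frac{\Delta_i\varphi\,\Delta_i\psi}{2\sinh\beta h_i}.\tag{A.9}$$
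By continuity, every design in $[0,\infty)$ with largest point $t$ satisfies
$$\mathcal I_\xi(x^i,x^j)\ge\beta t^{i+j},\qquad\mathcal I_\xi(1,1)\le\beta(2+\beta t).\tag{A.10}$$
Thus $\mathcal K(\xi)\ge t^{2p}/(2+\beta t)$. If the design space is $[a,\infty)$, all designs with $\mathcal K(\xi)\le\mathcal K_{p+1}+1$ lie in one compact interval. We may therefore assume that the design space is compact.

*Step 1: the eigenvalues are simple.* A matrix is *totally nonnegative* if all its minors are nonnegative. For a finite design, the Markov property gives $\mathcal I_\xi=Z^\top Z$, where the rows of $Z$ are positive multiples of $f(s_1)^\top$ and of $\big(f(s_{i+1})-e^{-\beta h_i}f(s_i)\big)^\top$. With $\tilde f=\beta f+f'$, these vectors are positive multiples of
$$f(0)+\int_0^{s_1}e^{\beta x}\tilde f(x)\,dx\qquad\text{and}\qquad\int_{s_i}^{s_{i+1}}e^{\beta x}\tilde f(x)\,dx.$$

For $0\le x_1<\dots<x_n$, the matrix with rows $\tilde f(x_i)^\top$ is a Vandermonde matrix times a nonnegative bidiagonal matrix. It is therefore totally nonnegative. It remains so when its first row is replaced by $f(0)^\top=(1,0,\dots,0)$. By multilinearity, $Z$ is totally nonnegative, and by the Cauchy–Binet formula so is $\mathcal I_\xi$. Continuity extends this to all designs.

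If $\mathcal I_\xi$ is nonsingular, its entries are positive by (A.10). A nonsingular totally nonnegative matrix with positive entries is oscillatory, and so has distinct eigenvalues (Gantmacher and Krein, 2002, Chapter II). Thus all K-optimal designs are simple, and Theorems 2.2 and 2.3 apply.

Fix a K-optimal design $\xi$. The rest of the proof does not depend on the choice of polynomial basis, so we rescale time to make $\beta=1$.

*Step 2: the number of intervals.* On a gap $(s,t)$ of length $h$ we have $\mathcal Lw_\varphi=\mathcal L\varphi$, and hence
$$w_\varphi'(s+)=\int_s^t\frac{\sinh(t-x)}{\sinh h}\,\mathcal L\varphi(x)\,dx,\qquad -w_\varphi'(t-)=\int_s^t\frac{\sinh(x-s)}{\sinh h}\,\mathcal L\varphi(x)\,dx.\tag{A.11}$$

Suppose that one interval of $\xi$ ends at $y$ and the next begins at $y'$. By (2.3), $\Theta(y+)=\Theta(y'-)=0$. Thus $\mathcal LP$ or $\mathcal LQ$ changes sign in the gap starting at $y$. The same holds in the gap ending at $y'$.

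If the two gaps coincide and the same polynomial is involved, then it is orthogonal to both weights in (A.11). It is then orthogonal to $\sinh(x-x_0)$ for every $x_0$, so it changes sign at least twice. In all cases, $\mathcal LP\cdot\mathcal LQ$ has at least two zeros in $(y,y')$, counted with multiplicity. This polynomial is nonzero and has degree at most $2p$. Hence there are at most $p+1$ intervals.

*Step 3: a second-order condition.* Call $s\in\xi$ an *inner point* if it separates two gaps $(l,s)$ and $(s,r)$. Denote their lengths by $h_-$ and $h_+$. It remains to show that there are $O(p)$ inner points. All constants in the rest of this proof are absolute.

Keep $P$, $Q$ and the rest of the design fixed, and regard $\mathcal I_\xi(P,Q)$ as a function $\Lambda(s)$ of one inner point. By (A.9), which we apply to finite subsets before passing to the limit, the FIM depends smoothly on the inner points. Moreover, the effects of moving points that share no gap are additive. By (A.4),
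$$\Lambda'(s)=\Theta(s+)-\Theta(s-),\tag{A.12}$$
and this vanishes at the optimum. Call $s$ *unstable* if $\Lambda''(s)<0$.

There are at most $4p-2$ unstable points. Otherwise choose $2p$ of them, no two sharing a gap, and move them to $s_i+\varepsilon y_i$. The first derivative $\dot{\mathcal I}$ of the FIM is linear in $y$. Requiring that $\dot{\mathcal I}u$ be a multiple of $u$ imposes $p$ linear conditions. Requiring the same for $v$ imposes only $p-1$ more, since $u^\top\dot{\mathcal I}v=0$ already holds. Choose $y\ne0$ satisfying these $2p-1$ conditions.

The eigenvectors $u$ and $v$ then have zero first derivative, so $\ddot\lambda_{\max}=u^\top\ddot{\mathcal I}u$ and $\ddot\lambda_{\min}=v^\top\ddot{\mathcal I}v$. Optimality gives $\dot\lambda_{\max}/\lambda_{\max}=\dot\lambda_{\min}/\lambda_{\min}$. Consequently,
$$\frac{d^2}{d\varepsilon^2}\Big|_{\varepsilon=0}\log\mathcal K=\ddot{\mathcal I}(P,Q)=\sum_iy_i^2\Lambda''(s_i)<0,$$
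which is impossible at a minimum. Steps 4 and 5 show that all but $O(p)$ inner points are unstable.

*Step 4: inner points with $h_-,h_+\le1/2$.* For each complex zero $z$ of $\mathcal LP\cdot\mathcal LQ$, counted with multiplicity, put
$$J_z=\big[\operatorname{Re}z-|\operatorname{Im}z|,\ \operatorname{Re}z+|\operatorname{Im}z|\big].$$
Give a gap $G$ the weight
$$\sum_{z:\ J_z\cap\overline G\ne\emptyset}\min\{1,|G|/|\operatorname{Im}z|\},$$
where a real zero contributes $1$. Each $z$ contributes at most $4$ to the total weight: at most $2$ from the gaps inside $J_z$, and at most $1$ from each of two other gaps. Hence at most $8p$ gaps have weight at least $1$. Discard the at most $16p$ inner points adjacent to them.

Let $\varphi\in\{P,Q\}$, and let $G$ have weight less than $1$. Then $\mathcal L\varphi$ has no zero on $\overline G$. Summing over its zeros, we find for $x\in G$ that
$$(\log|\mathcal L\varphi|)''(x)=\sum_z\frac{(\operatorname{Im}z)^2-(x-\operatorname{Re}z)^2}{|x-z|^4}\le\sum_{z:\ x\in J_z}\frac1{(\operatorname{Im}z)^2}\le\frac1{|G|^2}.$$
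At a remaining inner point $s$, put $\theta=(\log|\mathcal L\varphi|)'(s)$. It follows that
$$0<\mathcal L\varphi(x)/\mathcal L\varphi(s)\le\sqrt e\;e^{\theta(x-s)},\qquad l\le x\le r.$$

Write $A_\varphi=-w_\varphi'(s-)$, $B_\varphi=w_\varphi'(s+)$ and $\chi(t)=\int_0^1(1-y)e^{ty}\,dy$. By (A.11) and the convexity of $\sinh$,
$$0<\frac{A_\varphi}{\mathcal L\varphi(s)}\le\sqrt e\,h_-\chi(-\theta h_-),\qquad0<\frac{B_\varphi}{\mathcal L\varphi(s)}\le\sqrt e\,h_+\chi(\theta h_+).$$
Comparison of power series shows that
$$(3-t)\chi(t)=\frac32-\frac{t^2}2\int_0^1y(1-y)^2e^{ty}\,dy,$$
so $1/\chi(t)\ge2-2t/3$ for all real $t$. When we add the two resulting bounds, the terms containing $\theta$ cancel:
$$\frac{\mathcal L\varphi(s)}{A_\varphi}+\frac{\mathcal L\varphi(s)}{B_\varphi}\ge\frac2{\sqrt e}\Big(\frac1{h_-}+\frac1{h_+}\Big)>\coth h_-+\coth h_+.\tag{A.13}$$
The last step uses $h\coth h\le1+h^2/3\le13/12<2/\sqrt e$.

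Differentiating (A.11) gives
$$\partial_sA_\varphi=\mathcal L\varphi(s)-A_\varphi\coth h_-,\qquad\partial_sB_\varphi=-\mathcal L\varphi(s)+B_\varphi\coth h_+.$$
By (2.3), the nonzero numbers $A_PA_Q$ and $B_PB_Q$ are equal and positive. Hence (A.12) and (A.13) yield
$$\Lambda''(s)=-A_PA_Q\sum_{\varphi\in\{P,Q\}}\Big(\frac{\mathcal L\varphi(s)}{A_\varphi}+\frac{\mathcal L\varphi(s)}{B_\varphi}-\coth h_--\coth h_+\Big)<0.$$
So $s$ is unstable.

*Step 5: inner points with $\max(h_-,h_+)>1/2$.* Put $R=PQ$. This polynomial is not constant, because $P$ and $Q$ are linearly independent. Fix a sufficiently small absolute constant $\varepsilon>0$. Let $F$ be the set of real $x$ at which $|\psi'(x)|\ge\varepsilon|\psi(x)|$ for some nonzero polynomial $\psi$ in the list
$$P,\quad Q,\quad P',\quad Q',\quad\mathcal LP,\quad\mathcal LQ,\quad R'.$$
For every nonzero real polynomial $\psi$, the set $\{|\psi'|\ge\varepsilon|\psi|\}$ has Lebesgue measure at most $C\deg\psi/\varepsilon$ (Borwein and Erdélyi, 1995, Section 5.6). Its boundary points are zeros of $\psi'^2-\varepsilon^2\psi^2$. Thus $F$ has measure $O(p)$ and $O(p)$ components. Only $O(p)$ gaps longer than $1/2$ can therefore lie within distance $1/2$ of $F$. After discarding their endpoints, we may assume that $[l,r]\cap F=\emptyset$.

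For $\varphi\in\{P,Q\}$ we then have, on $[l,r]$,
$$|\varphi'|<\varepsilon|\varphi|,\qquad|\varphi''|\le\varepsilon^2|\varphi|,\qquad|R''|<\varepsilon|R'|,\qquad\Big|\frac{\mathcal L\varphi(x)}{\mathcal L\varphi(s)}-1\Big|\le e^{\varepsilon|x-s|}-1.$$
The weights in (A.11) that determine $w_\varphi'(s\pm)$ are at most $e^{-|x-s|}$ and have integrals $\tanh(h_\pm/2)$. Therefore
$$\Theta(s\pm)=R(s)\tanh^2(h_\pm/2)\,\big(1+O(\varepsilon)\big).$$
For small $\varepsilon$, condition (2.3) now implies that $h_-,h_+\ge1/4$ and that $R>0$ on $[l,r]$.

Formula (A.9) gives $\frac12\Lambda(s)=\text{const}+R(s)+W(l,s)+W(s,r)$, where
$$W(x,y)=-N(x,y)\,\kappa(h)+\frac{(P(y)-P(x))(Q(y)-Q(x))}{e^{2h}-1}.$$
Here $h=y-x$, $\kappa(h)=1/(e^h+1)$, and $N(x,y)=P(x)Q(y)+P(y)Q(x)>0$.

Let $\partial$ denote differentiation in either one of the two variables. Both $\partial N$ and $\partial^2N$ are $O(\varepsilon N)$. The numerator of the second term of $W$ and its first two derivatives are $O\big(\varepsilon^2(1+h)^2e^{2\varepsilon h}N\big)$. For $h\ge1/4$, each of $\kappa$, $|\kappa'|$ and $\kappa''$ is comparable to $e^{-h}$. It follows that
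$$|\partial W|=N|\kappa'(h)|\big(1+O(\varepsilon)\big),\qquad\partial^2W=-N\kappa''(h)\big(1+O(\varepsilon)\big).$$
Since $\kappa''=|\kappa'|\tanh(h/2)$ and $\tanh(1/8)>1/10$, we get $\partial^2W\le-|\partial W|/10<0$.

Put $\Sigma=|\partial_sW(l,s)|+|\partial_sW(s,r)|>0$. The equation $\Lambda'(s)=0$ gives $|R'(s)|\le\Sigma$. Hence
$$\tfrac12\Lambda''(s)\le\varepsilon|R'(s)|-\Sigma/10<0,$$
and $s$ is unstable.

Steps 3–5 show that there are $O(p)$ inner points. The only other components are the intervals and at most two isolated extreme points of $\xi$. ∎

### A.6 Proof of Theorem 3.2

Put $y=x/b$ and $E=\xi/b$. In this proof, norms and inner products are those of $L^2[0,1]$. Let $\Pi_E$ be the projection onto the closed span of the indicators of intervals with endpoints in $E$. For fixed polynomials $\varphi,\psi$ in $y$, formula (A.9) gives, uniformly in $\xi$,
$$\mathcal I_\xi(1,1)=2\beta+O(b),\qquad\mathcal I_\xi(1,\varphi)=O(1),\qquad b\,\mathcal I_\xi(\varphi,\psi)=\langle\Pi_E\varphi',\Pi_E\psi'\rangle+O(b).$$
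Let $e_0,\dots,e_p$ be the coordinate vectors. In the original basis, $\mathcal I_\xi=2\beta e_0e_0^\top+O(b)$. Thus $\lambda_{\max}=2\beta+O(b)$, and we may take $u=e_0+O(b)$.

Normalize $\ell$ to have leading coefficient $p$, and put $\varphi_*(y)=\int_0^y\ell$. The polynomial $b^p\varphi_*(x/b)$ is monic in $x$, so its Rayleigh quotient gives
$$\lambda_{\min}\le b^{2p-1}\big(\|\Pi_E\ell\|^2+O(b)\big).\tag{A.14}$$

Suppose that $E\to[0,1]$ as $b\to0$. Put $D_b=\operatorname{diag}(1,b^{1/2},b^{3/2},\dots,b^{p-1/2})$. Then $D_b^{-1}\mathcal I_\xi D_b^{-1}$ converges to a positive definite block diagonal matrix $M$. Its blocks are $2\beta$ and the Gram matrix of $1,2y,\dots,py^{p-1}$. By the orthogonality of $\ell$ to lower degrees, $\|\ell\|^2M^{-1}e_p$ is the coefficient vector of $\varphi_*$. Hence $b^{2p-1}\mathcal I_\xi^{-1}\to\|\ell\|^{-2}e_pe_p^\top$, and we may take $v\to e_p$. Substituting this into $v=\lambda_{\min}\mathcal I_\xi^{-1}v$ gives
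$$\lambda_{\min}\sim b^{2p-1}\|\ell\|^2,\qquad v^\top f=v_0+b^p\big(\varphi_*(y)+o(1)\big),\qquad v_0=o(b^{p-1/2}).\tag{A.15}$$
The error $o(1)$ refers to the coefficients in $y$. In particular, (A.15) applies to $\xi=[0,b]$. Comparison with this design shows that K-optimal designs satisfy
$$\lambda_{\min}\ge(1+o(1))\,b^{2p-1}\|\ell\|^2.\tag{A.16}$$

Now let $\xi$ be K-optimal. If $p=1$, then $v\perp u$ gives $v^\top f=O(b)$ on $[0,b]$. By (A.16), both $P$ and $Q$ converge uniformly to $(2\beta)^{-1/2}$. Thus $q>0$ on $\xi$, and there are no intervals.

Let $p\ge2$. By (A.14) and (A.16), $\|\ell-\Pi_E\ell\|\to0$. The function $\Pi_E\ell$ is constant on each interval disjoint from $E$, whereas $\ell$ is a nonconstant polynomial. Therefore $E\to[0,1]$, and (A.15) applies. As polynomials in $y$,
$$b^{3/2}\mathcal LP\to\ell'/\|\ell\|,\qquad b^{3/2}\mathcal LQ\to-\ell'/\|\ell\|,\qquad\mathcal LP+\mathcal LQ\to\frac{2\beta^2}{\sqrt{2\beta}}.\tag{A.17}$$
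The polynomial $\ell'$ has $p-2$ simple zeros, all in $(0,1)$. For small $b$, the product $\mathcal LP\cdot\mathcal LQ$ therefore has at most $2(p-2)$ zeros in $[0,b]$. Step 2 of Section A.5 then allows at most $p-1$ intervals.

Let $J\subset(0,1)$ be a compact interval containing no zero of $\ell'$. By (A.17), $\mathcal LP\cdot\mathcal LQ<0$ for $y$ in a fixed neighbourhood of $J$. The gaps of $E$ shrink to zero length. By (A.11), a gap meeting $J$ would thus have $\Theta<0$ at its endpoints, contrary to (2.3). Hence $J\subset E$ for small $b$.

On the other hand, $\mathcal LP-\mathcal LQ$ has a zero near each zero of $\ell'$. At such a point $\mathcal LP\cdot\mathcal LQ>0$ by (A.17), so it is not an interior point of $\xi$. The $p-1$ pieces therefore belong to distinct intervals, and these have the stated limits. ∎

### A.7 Proof of Theorem 4.1

Let $L_1,L_2,L_3$ be the entries $\mathcal I_\xi(1,1)$, $\mathcal I_\xi(1,x)$, $\mathcal I_\xi(x,x)$ for the univariate OU process with parameter $\beta$. Put $\mu_1=L_2/L_1$ and $d_1=L_3/L_1-\mu_1^2$. Define $\mu_2$ and $d_2$ in the same way from $\zeta$ and $\gamma$. By Theorem 3.1 of Baran (2017), the FIM of a finite grid is a positive multiple of
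$$zz^\top+\operatorname{diag}(0,d_1,d_2),\qquad z=(1,\mu_1,\mu_2)^\top.\tag{A.18}$$
Approximation by increasing finite subgrids extends this to all grid designs. A minimizer exists by compactness and Lemma A.1. It has $d_1,d_2>0$, and $\mu_1,\mu_2>0$ by (A.10).

The matrix (A.18) has positive entries. Its largest eigenvalue is therefore simple and has a positive unit eigenvector $u=(u_0,u_1,u_2)^\top$. The test vectors $(-\mu_1,1,0)^\top$ and $(-\mu_2,0,1)^\top$ show that $\lambda_{\min}<\min(d_1,d_2)$. By interlacing, $\lambda_{\min}$ is simple too. Its unit eigenvector $v$ satisfies $(\lambda_{\min}-d_1)v_1=\mu_1z^\top v$, so $v_1z^\top v\le0$. With $d_1$, $d_2$ and $\mu_2$ fixed, we obtain
$$\frac{\partial\log\mathcal K}{\partial\mu_1}=\frac{2u_1z^\top u}{\lambda_{\max}}-\frac{2v_1z^\top v}{\lambda_{\min}}>0.$$

For fixed $\zeta$, the criterion $\log\mathcal K$ is thus a smooth function of the $2\times2$ matrix $\mathcal I_\xi$, with a nonzero gradient $M$. Scale invariance gives $\operatorname{tr}(M\mathcal I_\xi)=0$, so $M$ has one positive and one negative eigenvalue. The derivative consequently has the form $\Delta\mapsto\Delta(P,Q)$, with linearly independent polynomials $P,Q$ of degree at most one.

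Lemma A.3 and Section A.3 now show that $\xi$ has finitely many components. Step 2 of Section A.5 allows at most two intervals. In Step 3, replace the conditions on the eigenvectors by the three linear conditions $\dot{\mathcal I}=0$. The second derivative of the criterion is again $\ddot{\mathcal I}(P,Q)$, so there are at most six unstable points. Steps 4 and 5 apply unchanged with $p=1$, and bound the number of components by an absolute constant. The argument for $\zeta$ is symmetric. ∎
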